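# Efficient quantum tomography from one commutator

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donnell and Wright proved that Keyl's algorithm, run on $n$ copies of a $d$-dimensional mixed state $\rho$, has expected squared Frobenius error at most $(4d-3)/n$. We give a short proof using only linear algebra and the invariance of Haar measure. One sum of swap operators and one commutator yield an exact formula for the error, from which the theorem can be read off. A further elementary lemma improves the bound to $(2d-2)/n$, and the constant $2d-2$ is best possible for this algorithm.

We then deduce their theorem on principal component analysis, also with a better constant, from a deterministic matrix inequality. Neither proof uses Schur polynomials, Clebsch–Gordan coefficients, the RSK algorithm, or purification.

## 1 Introduction

In quantum state tomography, one measures $n$ copies of an unknown density matrix $\rho\in\mathbb C^{d\times d}$ and must output an approximation to it. The basic question is how quickly the error can decrease with $n$. O'Donnell and Wright [OW16] showed that a number of copies linear in $d$ already gives small Frobenius error.

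Their result concerns an algorithm of Keyl [Key06], whose measurement is recalled in Section 2. It returns integers $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum $n$, together with a unitary $U$. The estimate is
$$\hat\rho=U\operatorname{diag}(\underline\lambda)U^\dagger,\qquad \underline\lambda=\lambda/n.$$
Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $\rho$, and let $\mathbf E$ denote expectation over the outcome $(\lambda,U)$. We prove the following for all $n,d\ge1$ and all $\rho$.

**Theorem 1.1.** $\displaystyle \mathbf E\,\|\underline\lambda-\alpha\|_2^2\le\frac dn.$

**Theorem 1.2.** $\displaystyle \mathbf E\,\|\hat\rho-\rho\|_F^2\le\frac{2d-2}{n}.$

Theorem 1.1 is [OW16, Theorem 1.1]. Theorem 1.2 is their main theorem [OW16, Theorem 1.2], for the same estimator, with $4d-3$ replaced by $2d-2$. To recover the original statement one needs only Lemmas 3.1 and 4.1, which already give $3d-2\le 4d-3$.

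**Corollary 1.3.** *With probability at least $3/4$, Keyl's algorithm achieves Frobenius error $\epsilon$ from $O(d/\epsilon^2)$ copies. If $\rho$ has rank $r$, it achieves trace distance $\epsilon$ from $O(rd/\epsilon^2)$ copies.*

### 1.1 Principal component analysis

For $1\le k\le d$, put $\hat\rho^{(k)}=U\operatorname{diag}(\underline\lambda_1,\dots,\underline\lambda_k,0,\dots,0)U^\dagger$.

**Theorem 1.4.** $\displaystyle \mathbf E\,\|\hat\rho^{(k)}-\rho\|_1\le\alpha_{k+1}+\dots+\alpha_d+4\sqrt{\frac{kd}{n}}.$

This is [OW16, Theorem 1.5] with $4$ in place of $6$. The original proof passes through a dimension-free bound on $\mathbf E[\lambda_1+\dots+\lambda_k]$, which rests on a coupling theorem for RSK. We neither use nor reprove those two results.

### 1.2 Earlier work

The proof of the Frobenius bound in [OW16] uses integration formulas for Schur polynomials, Pieri's rule, two dimension formulas, two majorization properties of RSK, and Sra's inequality for normalized Schur polynomials. A companion note [OW15] obtains the same bound for a different measurement, again by calculating with Schur polynomials.

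The closest work to ours is by Pelecanos, Spilecki, and Wright [PSW25]. They discovered that shifting the eigenvalues of Keyl's estimate makes it unbiased, and they proved this with Clebsch–Gordan coefficients. The statement of our Lemma 4.1 follows from their result. They then rederived the trace-distance bound from the variance of the shifted estimator. That variance is of order $d^2$ when $n=1$, so it does not satisfy Theorem 1.2. We keep the original estimator and use the shift only to evaluate a cross term.

A second approach, due to Pelecanos, Spilecki, Tang, and Wright [PSTW25], applies the random purification channel of [TWZ25] and then learns a pure state. Girardi, Mele, and Lami [GML25] simplified the channel. Lowe and Tan [LT26] gave a complete analysis without the Schur transform, using Schur–Weyl duality only in its commutant form. This argument bounds the infidelity by $O(rd/n)$, a guarantee we do not address. Converted to squared Frobenius error, it gives $O(rd/n)$ rather than $O(d/n)$. Nayak and Zhou [NZ26] also obtain optimal trace-distance bounds without explicit representation theory, using a Gaussian measurement.

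Several of our ingredients are old.

- Lemma 3.1 is the textbook evaluation of the quadratic Casimir operator.
- The two lemmas of Section 3 correspond to those in [OW16, Section 3], and Theorem 1.1 is deduced from them in the same way. The block decomposition in Section 5 is also taken from [OW16].
- The shift in Lemma 4.1 is familiar from the theory of coherent states. It appears for spins in Lieb [Lie73], and it is an instance of Tuynman's formula in geometric quantization [Tuy87]. Our commutator is an algebraic form of the integration by parts behind that formula. Rubin [Rub26, Section 10] uses an analogous shift to build an unbiased estimator for fermionic states.

Our contribution is the resulting short analysis of Keyl's original estimator. To our knowledge, the sharp bound in Theorem 1.2 is also new.

## 2 Preliminaries

Let $e_{ab}=|a\rangle\langle b|$. For $A\in\mathbb C^{d\times d}$, let $J(A)$ be the operator on $(\mathbb C^d)^{\otimes n}$ given by the sum, over the $n$ factors, of $A$ acting on that factor. Put $E_{ab}=J(e_{ab})$. Then
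$$J(A)=\sum_{a,b}A_{ab}E_{ab},\qquad E_{ab}^\dagger=E_{ba},\qquad [E_{ab},E_{ba}]=E_{aa}-E_{bb}.$$

Call an operator *invariant* if it commutes with $U^{\otimes n}$ for every unitary $U$. An invariant operator commutes with every $J(A)$. To see this, differentiate along $U=e^{itA}$ for Hermitian $A$ and extend by linearity. We will also use this fact with $n+1$ factors.

A vector has *type* $\mu$ if it is a combination of basis words in which each letter $a$ occurs $\mu_a$ times. Equivalently, each $E_{aa}$ multiplies it by $\mu_a$. Let $W_\lambda$ be the space of vectors of type $\lambda$ that are killed by all $E_{ab}$ with $a<b$. These are the *highest weight vectors*. For $v\in W_\lambda$ and $a<b$,
$$E_{ab}E_{ba}v=[E_{ab},E_{ba}]v=(\lambda_a-\lambda_b)v.\tag{1}$$
Since $E_{ab}E_{ba}\succeq0$, the space $W_\lambda$ can be nonzero only if $\lambda_1\ge\dots\ge\lambda_d$. From now on, $\lambda$ ranges over the types with $W_\lambda\ne0$.

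Keyl's measurement has POVM elements $U^{\otimes n}M_\lambda (U^\dagger)^{\otimes n}\,dU$, where $dU$ is Haar probability measure. We use only two of its properties:

- **(K1)** $M_\lambda\succeq0$, and the range of $M_\lambda$ lies in $W_\lambda$.
- **(K2)** The invariant operators $\Pi_\lambda=\int U^{\otimes n}M_\lambda (U^\dagger)^{\otimes n}\,dU$ sum to $I$.

In [Key06, OW16] the measurement is described through the Schur–Weyl decomposition $\bigoplus_\lambda \mathrm{Sp}_\lambda\otimes \mathrm V_\lambda$. There $M_\lambda=\dim(\mathrm V_\lambda)\cdot I\otimes|T_\lambda\rangle\langle T_\lambda|$, with $|T_\lambda\rangle$ the unit highest weight vector of $\mathrm V_\lambda$. So (K1) holds by definition, and (K2) says that this is a POVM.

Throughout we write
$$X=U^\dagger\rho U,\qquad x=(X_{11},\dots,X_{dd}).$$
Note that $x$ is a probability vector. The distribution of the outcome is given by
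$$\mathbf E f(\lambda,U)=\sum_\lambda\int f(\lambda,U)\operatorname{tr}(X^{\otimes n}M_\lambda)\,dU.\tag{2}$$
In particular, $\lambda$ occurs with probability $\operatorname{tr}(\rho^{\otimes n}\Pi_\lambda)$.

The next proposition is not needed for the analysis. It shows that the measurement can even be constructed without representation theory, by normalizing as in the pretty good measurement [HW94].

**Proposition 2.1.** *Let $P_\lambda$ be the orthogonal projector onto $W_\lambda$, let $P=\sum_\lambda P_\lambda$, and let $Q=\int U^{\otimes n}P(U^\dagger)^{\otimes n}dU$. Then $Q$ is invertible, and $M_\lambda=Q^{-1}P_\lambda$ satisfies (K1) and (K2).*

*Proof.* The operator $Q\succeq0$ is invariant, so it commutes with every $E_{ab}$. Suppose $\ker Q\neq0$. The commuting Hermitian operators $E_{aa}$ preserve this kernel, so it contains a nonzero vector that has a type. Choose such a vector $v$ with lexicographically largest type. For $a<b$, the vector $E_{ab}v\in\ker Q$ has a larger type, so it vanishes. Thus $Pv=v$. But then
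$$\langle v,Qv\rangle=\int\|P(U^\dagger)^{\otimes n}v\|^2\,dU>0,$$
since the integrand is continuous and is positive at $U=I$. This contradiction shows that $Q$ is invertible.

The Hermitian operator $Q$ preserves $W_\lambda$, so it commutes with $P_\lambda$. This gives (K1). Invariance gives $\sum_\lambda\Pi_\lambda=Q^{-1}Q=I$, which is (K2). ∎

These are exactly Keyl's operators, since by Schur's lemma $Q$ acts on $\mathrm{Sp}_\lambda\otimes \mathrm V_\lambda$ as $1/\dim \mathrm V_\lambda$.

Finally, define
$$s=(d-1,\,d-3,\,\dots,\,1-d),\qquad\text{so that}\qquad s\cdot y=\sum_{a<b}(y_a-y_b)\quad\text{for } y\in\mathbb R^d.$$
In particular, $s\cdot\lambda\ge0$. For the sharp constant and for Section 5 we use *Ky Fan's principle* [Fan49]: if $A$ is Hermitian, the maximum of $\operatorname{tr}(RA)$ over rank-$k$ orthogonal projectors $R$ is the sum of the $k$ largest eigenvalues of $A$.

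## 3 Spectrum estimation

Theorem 1.1 follows from an identity for the second moment of $\lambda$ and an inequality for its mean.

**Lemma 3.1.** $\ \mathbf E\big[\|\lambda\|_2^2+s\cdot\lambda\big]=dn+n(n-1)\|\alpha\|_2^2.$

*Proof.* Let $C=\sum_{a,b}E_{ab}E_{ba}$. We have $\sum_{a,b}e_{ab}e_{ba}=dI$, while $\sum_{a,b}e_{ab}\otimes e_{ba}$ swaps two factors. Hence
$$C=dn\,I+\sum_{t\ne u}\mathrm{SWAP}_{t,u},$$
where the sum is over ordered pairs of factors. So $C$ is invariant, and $\operatorname{tr}(\rho^{\otimes n}C)=dn+n(n-1)\operatorname{tr}\rho^2$.

On $W_\lambda$, the term $E_{ab}E_{ba}$ acts as $0$ if $a>b$, as $\lambda_a^2$ if $a=b$, and, by (1), as $\lambda_a-\lambda_b$ if $a<b$. Thus (K1) and the invariance of $C$ give
$$C\,\Pi_\lambda=(\|\lambda\|_2^2+s\cdot\lambda)\,\Pi_\lambda.$$
Sum over $\lambda$ using (K2), and take the trace against $\rho^{\otimes n}$. ∎

**Lemma 3.2.** *If $h_1\ge\dots\ge h_d$, then $\mathbf E[h\cdot\lambda]\ge n\,h\cdot\alpha$.*

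*Proof.* Each $\Pi_\lambda$ is invariant, so we may assume $\rho=\operatorname{diag}(\alpha)$. The operator $H=J(\operatorname{diag}h)$ multiplies vectors of type $\mu$ by $h\cdot\mu$. Let $Y_\lambda\supseteq W_\lambda$ be the span of its eigenvectors with eigenvalue at most $h\cdot\lambda$.

If $N$ is strictly upper triangular, then $(e^N)^{\otimes n}=e^{J(N)}$ fixes $W_\lambda$ pointwise. If $L$ is lower triangular, then $L^{\otimes n}$ preserves $Y_\lambda$, because it never decreases a letter. By Gaussian elimination, the products $Le^N$ are dense in $\mathbb C^{d\times d}$. Hence $U^{\otimes n}W_\lambda\subseteq Y_\lambda$ for all $U$, and so the range of $\Pi_\lambda$ lies in $Y_\lambda$.

Since $\Pi_\lambda\succeq0$ commutes with $H$, it follows that $H\Pi_\lambda\preceq(h\cdot\lambda)\Pi_\lambda$. Sum over $\lambda$ and take the trace against $\rho^{\otimes n}$, noting that $\operatorname{tr}(\rho^{\otimes n}H)=n\,h\cdot\alpha$. ∎

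*Proof of Theorem 1.1.* Lemma 3.1 gives $\mathbf E\|\lambda\|_2^2\le dn+n^2\|\alpha\|_2^2$, and Lemma 3.2 gives $\mathbf E[\alpha\cdot\lambda]\ge n\|\alpha\|_2^2$. Expanding the square yields $\mathbf E\|\lambda-n\alpha\|_2^2\le dn$. ∎

## 4 Quantum state tomography

By unitary invariance of the Frobenius norm,
$$n^2\|\hat\rho-\rho\|_F^2=\|\operatorname{diag}(\lambda)-nX\|_F^2=\|\lambda\|_2^2-2n\,\lambda\cdot x+n^2\|\alpha\|_2^2.\tag{3}$$
Lemma 3.1 handles the first term. The difficulty in [OW16] lies in the cross term $\lambda\cdot x$, which we treat next.

### 4.1 An integration formula

**Lemma 4.1.** $\ \mathbf E\big[\lambda\cdot x+s\cdot x\big]=n\|\alpha\|_2^2.$

*Proof.* Let $\Omega=\int X^{\otimes(n+1)}\,dU$, an invariant operator on $n+1$ factors, and write $\langle Z\rangle=\operatorname{tr}(\Omega Z)$. For any operator $B$ on the first $n$ factors,
$$\langle B\otimes e_{ba}\rangle=\int\operatorname{tr}(X^{\otimes n}B)\,X_{ab}\,dU.\tag{4}$$
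Inserting (K2) and conjugating by $U^{\otimes n}$, we obtain
$$n\|\alpha\|_2^2=\operatorname{tr}\big(\rho^{\otimes n}J(\rho)\big)=\sum_\lambda\int\operatorname{tr}\big(X^{\otimes n}J(X)M_\lambda\big)\,dU=\sum_\lambda\sum_{a,b}\langle E_{ab}M_\lambda\otimes e_{ba}\rangle.\tag{5}$$
By (K1), the terms with $a<b$ vanish, and the terms with $a=b$ equal $\lambda_a\langle M_\lambda\otimes e_{aa}\rangle$.

Now let $a>b$. Then $M_\lambda E_{ab}=(E_{ba}M_\lambda)^\dagger=0$, and therefore
$$\big[\,E_{ab}\otimes I+I\otimes e_{ab},\ M_\lambda\otimes e_{ba}\,\big]=E_{ab}M_\lambda\otimes e_{ba}-M_\lambda\otimes(e_{bb}-e_{aa}).$$
The first entry of this commutator is $J(e_{ab})$ on $n+1$ factors, so it commutes with $\Omega$. By cyclicity of the trace, $\langle\cdot\rangle$ vanishes on the commutator. That is,
$$\langle E_{ab}M_\lambda\otimes e_{ba}\rangle=\langle M_\lambda\otimes(e_{bb}-e_{aa})\rangle.$$

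Substituting the three cases into (5), and using (4) and (2), gives
$$n\|\alpha\|_2^2=\mathbf E\Big[\sum_a\lambda_ax_a+\sum_{b<a}(x_b-x_a)\Big]=\mathbf E[\lambda\cdot x+s\cdot x].\qquad∎$$

**Remark 4.2.** For any matrix $A$, one may replace $J(\rho)$ by $J(A)$ and the last factor of $\Omega$ by $U^\dagger AU$. The same proof then gives $\mathbf E[U\operatorname{diag}(\lambda+s)U^\dagger]=n\rho$. This is a form of the unbiasedness theorem of [PSW25], whose main estimator averages $s$ over each block of equal entries of $\lambda$.

### 4.2 Proof of Theorem 1.2

Take expectations in (3) and substitute Lemmas 3.1 and 4.1. The multiples of $n^2\|\alpha\|_2^2$ cancel. Dividing by $n$ leaves the exact formula
$$n\,\mathbf E\|\hat\rho-\rho\|_F^2=d-\|\alpha\|_2^2-\mathbf E[s\cdot\underline\lambda]+2\,\mathbf E[s\cdot x].\tag{6}$$
We have $s\cdot\underline\lambda\ge0$. Also $s\cdot x\le d-1$, because $x$ is a probability vector. So (6) is at most $3d-2\le 4d-3$, **which proves the theorem of O'Donnell and Wright.**

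For the sharp constant, note that every probability vector $y$ satisfies
$$s\cdot y=2\sum_{k<d}(y_1+\dots+y_k)-(d-1).$$
Ky Fan's principle applied to $X$ therefore gives $s\cdot x\le s\cdot\alpha$. Lemma 3.2 gives $\mathbf E[s\cdot\underline\lambda]\ge s\cdot\alpha$. Hence (6) is at most
$$d-\|\alpha\|_2^2+s\cdot\alpha\ \le\ d-\alpha_1^2+(d-1)\alpha_1+(d-3)(1-\alpha_1)\ =\ 2d-2-(1-\alpha_1)^2.\qquad∎$$

**Remark 4.3.** The standard pure-state calculation (cf. [Hay98]) shows that $2d-2$ cannot be lowered for any $d\ge2$. If $\rho$ is pure, then $\lambda=(n,0,\dots,0)$, and $U$ has density proportional to $x_1^n$. Under Haar measure $x_1$ is $\mathrm{Beta}(1,d-1)$, so under the outcome distribution it is $\mathrm{Beta}(n+1,d-1)$. The expected squared error is $2-2\,\mathbf Ex_1=(2d-2)/(n+d)$, which is asymptotic to our bound as $n\to\infty$.

*Proof of Corollary 1.3.* The first claim follows from Theorem 1.2 and Markov's inequality. If $\rho$ has rank $r$, Lemma 3.2 gives $\mathbf E[\lambda_1+\dots+\lambda_r]\ge n$, so $\hat\rho$ almost surely has rank at most $r$. Then $\|\hat\rho-\rho\|_1\le\sqrt{2r}\,\|\hat\rho-\rho\|_F$, and the second claim follows from the first. ∎

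## 5 Principal component analysis

Theorem 1.4 requires no further information about the measurement, because the following inequality holds for every outcome.

**Lemma 5.1.** $\ \|\hat\rho^{(k)}-\rho\|_1\le\alpha_{k+1}+\dots+\alpha_d+2\sqrt{2k}\,\|\hat\rho-\rho\|_F.$

*Proof.* Let $\Delta=\hat\rho-\rho$. Let $R$ project onto the span of the first $k$ columns of $U$, and put $R^\perp=I-R$. Since $\hat\rho^{(k)}=\hat\rho-R^\perp\hat\rho R^\perp$, we have
$$\hat\rho^{(k)}-\rho=(\Delta-R^\perp\Delta R^\perp)-R^\perp\rho R^\perp.$$

The matrix in parentheses equals $R\Delta+R^\perp\Delta R$, so its rank is at most $2k$. It is obtained from $\Delta$ by zeroing a block, so its Frobenius norm is at most $\|\Delta\|_F$. Its trace norm is therefore at most $\sqrt{2k}\,\|\Delta\|_F$.

Next, let $R'$ project onto the span of $k$ leading eigenvectors of $\rho$. As $R^\perp\rho R^\perp\succeq0$,
$$\|R^\perp\rho R^\perp\|_1=1-\operatorname{tr}(R\rho)=\alpha_{k+1}+\dots+\alpha_d+\operatorname{tr}\big((R'-R)\rho\big).$$
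Ky Fan's principle gives $\operatorname{tr}((R'-R)\hat\rho)\le0$. Hence
$$\operatorname{tr}\big((R'-R)\rho\big)\le\operatorname{tr}\big((R-R')\Delta\big)\le\|R-R'\|_F\,\|\Delta\|_F\le\sqrt{2k}\,\|\Delta\|_F,$$
where we used $\|R-R'\|_F^2=2k-2\operatorname{tr}(RR')\le2k$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 1.4.* By Theorem 1.2 and Jensen's inequality, $\mathbf E\|\hat\rho-\rho\|_F\le\sqrt{2d/n}$. Now take expectations in Lemma 5.1. ∎

## References

[Fan49] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35, 1949.

[GML25] F. Girardi, F. A. Mele, and L. Lami. Random purification channel made simple. arXiv:2511.23451.

[Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31, 1998.

[HW94] P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Modern Optics* 41, 1994.

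[Key06] M. Keyl. Quantum state estimation and large deviations. *Rev. Math. Phys.* 18, 2006.

[Lie73] E. H. Lieb. The classical limit of quantum spin systems. *Comm. Math. Phys.* 31, 1973.

[LT26] A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.

[NZ26] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.

[OW15] R. O'Donnell and J. Wright. A note on the Haah et al. tomography algorithm. Manuscript, 2015.

[OW16] R. O'Donnell and J. Wright. Efficient quantum tomography. *STOC*, 2016. arXiv:1508.01907.

[PSTW25] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[PSW25] A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.

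[Rub26] R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.

[Tuy87] G. M. Tuynman. Quantization: towards a comparison between methods. *J. Math. Phys.* 28, 1987.

[TWZ25] E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
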